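# Matching Worst-Case Bounds for Spectral Preconditioning with Eigenpairs of Unequal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral limited-memory preconditioner (sLMP) is built from approximate dominant eigenpairs whose accuracy usually varies along the spectrum. Elzayyadi and Tabeart use these errors to select one cluster point, a weighted median. We bound what any method can obtain from the same data. We work in exact arithmetic, with orthonormal approximate eigenvectors whose errors are bounded, in a column-weighted spectral norm, by a nonincreasing function of the eigenvalue. Cost is the number of matrix–vector products, in the worst case over the dimension and the number of eigenpairs. A scalar recursion assigns an integer depth $m$ to each error profile. For small errors and tolerances, we prove lower and upper bounds that are both essentially $2^m$ times the cost with exact eigenpairs, with $m$ evaluated at two constant multiples of the profile. The lower bound covers all randomized methods. It comes from a tridiagonal system on which no cluster point improves on unpreconditioned conjugate gradients (CG) at any iteration. The upper bound uses a cycle of $m$ cluster points. For small errors proportional to $\lambda^{-\alpha}$ on a dominant range $[1,\rho]$, with $0<\alpha<1/2$, the optimal slowdown is an explicit power of $\log\rho$. The best single cluster point can need order $\rho^{1-2\alpha}$ iterations.

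**Keywords.** spectral limited-memory preconditioner, inexact eigenvectors, matrix–vector complexity, lower bounds, conjugate gradient method

**MSC codes.** 65F08, 65F10, 65Y20

## 1. Introduction

In variational data assimilation and similar applications, a product with a symmetric positive definite (SPD) matrix $A$ is so expensive that only a few CG iterations are affordable. Approximations to $k$ dominant eigenpairs are often at hand, and sLMP uses them to move the corresponding eigenvalues to a cluster point $\theta$ [11]. For exact eigenpairs, Diouane et al. [6] showed that a cluster point in $[\lambda_{k+1},\lambda_k]$ never gives a larger energy error than unpreconditioned CG.

Inexact eigenpairs have mostly been studied one method at a time. There are first-order sensitivity estimates [10], condition-number bounds for deflation [13] and Nyström preconditioners [3, 9], and a comparison of sLMP with deflation on perturbed systems [7]. The closest work is that of Elzayyadi and Tabeart [8], who allow each eigenvector its own error. They bound the error in applying sLMP and show that a weighted median of the approximate eigenvalues minimizes the bound. Lower bounds for solving SPD systems are known for deterministic [16] and randomized [5] methods, but they do not allow spectral information as input. This leaves a question open: given the accuracy of each eigenpair, how fast can the system be solved, by sLMP or by anything else?

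We answer this question in the worst case and in exact arithmetic, when the error bounds are small and do not increase with the eigenvalue. The errors determine an integer, which we call their depth, and each unit of depth doubles the necessary number of products. Our lower and upper bounds agree asymptotically, including the leading constant, except when a constant rescaling of the errors changes the depth. The lower bound holds even with exact eigenvalues. It concerns problems with many eigenpairs: $k$ is comparable to the iteration count for sLMP, and larger for arbitrary methods.

The proofs draw on several earlier ideas. Scott [18] delayed the Lanczos process by choosing its starting vector. Leite, Saldanha and Tomei [15] obtained Jacobi matrices by orthogonalizing a Newton basis. Our trial polynomials imitate Szegő asymptotics with mass points [17]. Random rotations are a standard way to extend lower bounds to all algorithms [2, 4, 5]. The cycle in our algorithm is the W-cycle of multilevel methods [1], and a related interleaving of scales appears in [14].

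Section 2 describes sLMP and the error model. Section 3 proves the bounds, Section 4 evaluates them for specific profiles and compares them with a single cluster point, and Section 5 concludes.

## 2. Background

Let $A\in\mathbb R^{n\times n}$ be SPD with orthonormal eigenpairs $(\lambda_i,v_i)$, and let $Q_k=[v_1,\dots,v_k]$ hold the dominant eigenvectors. We scale $A$ so that the other eigenvalues lie in $[1/\kappa,1]$, where $\kappa\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The *relative error* of $x$ is $\|x^*-x\|_A/\|x^*\|_A$, where $Ax^*=b$. All iterations start from zero.

Given approximate eigenvalues $\widehat\lambda_i$ and orthonormal approximate eigenvectors $\widehat V=[\widehat v_1,\dots,\widehat v_k]$, sLMP is

$$\widehat H_\theta=I-\sum_{i=1}^k\Big(1-\frac{\theta}{\widehat\lambda_i}\Big)\widehat v_i\widehat v_i^T .$$

Put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in(1/6,1),\qquad \gamma=\log(1/q).$$

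With exact eigenpairs and $\theta\in[1/\kappa,1]$, preconditioned CG has relative error at most $2e^{-\gamma\ell}$ after $\ell$ steps. Our reference cost for tolerance $\varepsilon$ is therefore $\gamma^{-1}\log(1/\varepsilon)$.

**Definition 2.1.** A *profile* is a nonincreasing function $\tau:[1,\rho]\to(0,1)$. A problem is *admissible* for $\tau$ and $\kappa$ if $\widehat\lambda_i\in[1,\rho]$ and, with $\tau_i=\tau(\widehat\lambda_i)$,

$$|\lambda_i-\widehat\lambda_i|\le\tau_i\widehat\lambda_i,\qquad \big\|(\widehat V-Q_k)\operatorname{diag}(\tau_i)^{-1}\big\|\le1. \tag{2.1}$$

A *method* receives $b$, $\widehat V$, the $\widehat\lambda_i$, $\tau$ and $\kappa$. It may compute and randomize freely, but it accesses $A$ only through products $y\mapsto Ay$. We denote by $\mathcal N(\tau,\kappa,\varepsilon)$ the least number of products with which some method reaches relative error at most $\varepsilon$, with probability at least $1/2$, on every admissible problem. Here $n$ and $k\ge0$ are arbitrary.

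Condition (2.1) implies the bounds $\|\widehat v_i-v_i\|\le\tau_i$ on the errors considered in [8], so our lower bounds also hold in that model. Conversely, the eigenvector condition in (2.1) follows from $\|\widehat v_i-v_i\|\le\tau_i/\sqrt k$.

The block $A\widehat V$ is not part of the data. When it is available, or when $k$ extra products are affordable, deflation and the general LMP [11] can be used instead.

## 3. Lower and Upper Bounds

The relevant size of the $i$th error is $\widehat\lambda_i\tau_i^2$. The following recursion repeatedly selects the least accurate eigenvector for which this quantity exceeds a threshold.

**Definition 3.1.** For a profile $\tau$ and $\sigma>0$, let

$$\tau_*(\sigma)=\sup\{\tau(\lambda):\lambda\,\tau(\lambda)^2>\sigma\},\qquad\sup\emptyset=0 .$$

The *ladder* of $\tau$ is $\sigma_0=1$, $\sigma_{h+1}=\sigma_h/\tau_*(\sigma_h)$. The *depth* $m(\tau)$ is the first $h$ with $\tau_*(\sigma_h)=0$.

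The function $\tau_*$ is nonincreasing. The ladder grows at least geometrically, so the depth is finite. It is zero exactly when $\tau(\lambda)\le\lambda^{-1/2}$ throughout $[1,\rho]$.

**Theorem 3.2.** There are absolute constants $c_0,\eta_0,C>0$ with the following properties. For every profile $\tau$, every $\kappa\ge2$ and $0<\varepsilon<1/2$,

$$\mathcal N(\tau,\kappa,\varepsilon)\ \ge\ 2^{m(c_0\tau)}\left\lfloor\frac{\log(1/(2\varepsilon))}{(1+\tau(1)^2)\,\gamma}\right\rfloor. \tag{3.1}$$

This remains true if the supplied eigenvalues are exact. If also $0<\eta\le\eta_0$ and $\tau(1)\le\eta^2$, then a deterministic method gives

$$\mathcal N(\tau,\kappa,\varepsilon)\ \le\ 2^{m(\tau/\eta)}\left(\frac{(1+C\eta)\log(2/\varepsilon)}{\gamma}+3\right). \tag{3.2}$$

We prove (3.1) in Subsections 3.1 and 3.2, and (3.2) in Subsection 3.3. Throughout this section, the constants in $O(\cdot)$ are absolute.

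### 3.1. A System on Which No Cluster Point Helps

We construct a system whose Lanczos vectors include admissible approximations to all its dominant eigenvectors. Only one Lanczos vector in every $2^m$ is left for the rest of the spectrum.

Let $m=m(c_0\tau)$ and $t=c_0\tau(1)$. We take $c_0\le1/4$ small enough for the inequalities below. The implied constants do not depend on $c_0$. With $\sigma_h$ the ladder of $c_0\tau$, set $\Lambda_0=1$ and

$$t_h=\frac{\sigma_{h-1}}{\sigma_h},\qquad\Lambda_h=\frac{\sigma_{h-1}}{t_h^2}=\frac1{t_1\cdots t_{h-1}t_h^2},\qquad1\le h\le m .$$

Then $t\ge t_1\ge\dots\ge t_m$, and for $1\le h\le m$,

$$\Lambda_h\ge t^{-h-1},\qquad\Lambda_h/\Lambda_{h-1}\ge1/t,\qquad\Lambda_h\le\rho,\qquad t_h\le c_0\tau(\Lambda_h). \tag{3.3}$$

The last two inequalities hold because every $\lambda$ in the supremum defining $t_h$ exceeds $\Lambda_h$.

Fix an integer $L\ge1$ and consider the *positions* $0\le j\le J=2^mL$. Multiples of $2^m$ have *height* $h(j)=0$. Any other position can be written as $j=2^{m-h(j)}(2s+1)$, which defines its height $h(j)\in\{1,\dots,m\}$. Let $\mathcal I$ be the set of positions of positive height. For $j\in\mathcal I$, put

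$$a_j=\frac{1+\{s\sqrt2\}}{\Lambda_{h(j)}},\qquad\lambda_j=\chi(a_j),\qquad\chi(z)=\frac{(1+qz)(1+q/z)}{(1+q)^2},$$

where braces denote the fractional part. The $\lambda_j$ will be the dominant eigenvalues, indexed here by position. On $(0,1)$ the function $\chi$ is decreasing and $1<\chi(a)\le1/a$. Hence the $\lambda_j$ are distinct and $1<\lambda_j\le\Lambda_{h(j)}$.

The function $\chi$ vanishes at $-q$ and maps the unit circle onto $[1/\kappa,1]$. Let $\mu_0$ be the image of the uniform probability measure on the circle, that is, the Chebyshev measure of $[1/\kappa,1]$.

The number of height-zero positions before $j$ is $c(j)=\lceil j/2^m\rceil$. We call each level set of $c$ a *cell*. A cell contains one position of height zero and at most $2^{h-1}$ positions of height $h\ge1$. By (3.3),

$$a_l\le2t^2,\qquad\sum_{l\in\mathcal I\cap\text{cell}}a_l\le4t^2. \tag{3.4}$$

Finally, define

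$$f_j=\prod_{l<j}\phi_l,\qquad\phi_l(z)=\begin{cases}1/z,&l\notin\mathcal I,\\[1mm] \dfrac{1-a_l/z}{1-a_lz},&l\in\mathcal I.\end{cases}$$

Then $f_j(1/z)=1/f_j(z)$, and $|f_j|=1$ on the unit circle.

**Lemma 3.3.** There are real polynomials $\pi_j$ of exact degree $j$, for $0\le j\le J$, with $\pi_0=2$ and $\pi_j(\lambda_l)=0$ for $l\in\mathcal I$, $l<j$, such that:

(i) $\pi_j(\chi(z))=f_j(z)(1+\delta_j(z))+f_j(z)^{-1}(1+\delta_j(1/z))$, where $|\delta_j(z)|\le8t$ for $|z|\le1/t$;

(ii) $1-8t\le|\pi_j(\lambda_i)/f_j(a_i)|\le2+16t$ for $i\in\mathcal I$, $i\ge j$;

(iii) $|\int\pi_i\pi_j\,d\mu_0|\le16(2t)^{|c(i)-c(j)|}$ for all $i,j$, and $\int\pi_j^2\,d\mu_0=2+O(t)$ for $j\ge1$.

*Proof.* Write $c=c(j)$ and $g(z)=\prod_{l\in\mathcal I,\,l<j}(1-a_lz)$. Let $G$ be the Taylor polynomial of $g^{-2}$ of degree $c$, and define

$$\pi_j(\chi(z))=g(z)g(1/z)\big[z^{-c}G(z)+z^cG(1/z)\big].$$

The right side is a Laurent polynomial of exact degree $j$ that is invariant under $z\mapsto1/z$. It is therefore a polynomial of degree $j$ in $\chi$, and it has the stated zeros.

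The identity in (i) holds with $\delta_j=g^2G-1$. By (3.4), $|g^{-2}|\le e^{4c}$ on $|z|=1/(4t^2)$, and $|g^2|\le e^c$ on $|z|\le1/t$. For $|z|\le1/t$, Cauchy's estimates give

$$|\delta_j(z)|\le e^{5c}\frac{(4t)^{c+1}}{1-4t}\le8t .$$

For (ii), note that $G$ has nonnegative coefficients and degree at most $c$. Thus $0\le a^{2c}G(1/a)\le G(a)$ for $0<a<1$. The claim follows from

$$\pi_j(\lambda_i)=f_j(a_i)(1+\delta_j(a_i))\big[1+a_i^{2c}G(1/a_i)/G(a_i)\big].$$

For (iii), let $i\le j$ and $|z|=t$. We have $|\phi_l|^{-1}\le e^{3a_l/t}$ for $l\in\mathcal I$. The range $[i,j)$ contains $c(j)-c(i)$ positions of height zero and meets at most $c(j)-c(i)+1$ cells. Hence

$$|f_i/f_j|\le2(2t)^{c(j)-c(i)}\qquad(|z|=t). \tag{3.5}$$

In particular, $|f_i|\ge1$ and $|\pi_i\circ\chi|\le3|f_i|$ on this circle.

The function $F(z)=f_j(z)^{-1}(1+\delta_j(1/z))$ is a Laurent polynomial, and $\pi_j(\chi(z))=F(z)+F(1/z)$. So $\int\pi_i\pi_j\,d\mu_0$ is twice the constant coefficient of $(\pi_i\circ\chi)F$. Averaging over $|z|=t$ and using (3.5) gives the first bound. For $j\ge1$, the same circle shows that the constant coefficient of $F^2$ is $O(t^2)$. The constant coefficient of $F(z)F(1/z)$ is $1+O(t)$, by averaging over the unit circle. This gives the second bound. ∎

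We next scale these polynomials according to the binary digits of the position. For $0\le u<2^m$, let $\#u$ be the number of ones in the binary expansion of $u$. Let $P(u)$ be the product of $4t_{m-\nu}$ over the powers $2^\nu$ in that expansion. Set

$$u(j)=2^mc(j)-j,\qquad s_j=2^{-h(j)}P(u(j)),\qquad\psi_0=1,\qquad\psi_j=s_j\pi_j/\sqrt2\quad(j\ge1).$$

The spectral measure of our system is, before discretization,

$$\mu=\mu_0+\sum_{i\in\mathcal I}\psi_i(\lambda_i)^{-2}\,\delta_{\lambda_i}.$$

To track the unequal accuracies, put $\omega_j=t_{h(j)}/t$ for $j\in\mathcal I$ and $\omega_j=1$ otherwise. For a matrix $Y$ indexed by positions, let $\|Y\|_*$ be the largest row or column sum of $|Y_{ij}|/\min(\omega_i,\omega_j)$. Since $\omega_j\le1$, this norm is submultiplicative. By the Schur test, $\|Y\operatorname{diag}(\omega_j)^{-1}\|\le\|Y\|_*$.

If $2^{\nu(d)}$ is the lowest power of two in $d$, then

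$$\sum_{d=1}^{2^\nu-1}2^{\nu(d)-\nu}(4t)^{\#d}=\sum_{e=1}^{\nu}2^{-e}\,4t(1+4t)^{e-1}\le8t. \tag{3.6}$$

For $j\in\mathcal I$, the lowest digit of $u(j)$ contributes the factor $4t_{h(j)}$ to $P(u(j))$. Taking $\nu=m$ in (3.6) therefore gives

$$\sum_{j\in\mathcal I\cap\text{cell}}s_j/\omega_j\le8t. \tag{3.7}$$

**Lemma 3.4.** Let $K_{ij}=\psi_j(\lambda_i)/\psi_i(\lambda_i)$ for $i\in\mathcal I$ and $j<i$, and let $K_{ij}=0$ otherwise. Then $\|K\|_*=O(t)$.

*Proof.* Fix $i\in\mathcal I$ and $j<i$. Write $h=h(i)$, $\nu=m-h$ and $i-j=r2^\nu+d$ with $0\le d<2^\nu$. The positions in $[j,i)$ of height at most $h$ form the set $\mathcal L=\{i-2^\nu,\dots,i-r2^\nu\}$. By Lemma 3.3(ii),

$$|K_{ij}|\le3\,\frac{s_j}{s_i}\prod_{l=j}^{i-1}|\phi_l(a_i)|^{-1}.$$

For $l\in\mathcal I$ we have $|\phi_l(a_i)|^{-1}\le|1-a_l/a_i|^{-1}$. We group the factors by height.

*Case 1: $h(l)>h$.* For each $e\ge1$, at most $(r+1)2^{e-1}$ positions have height $h+e$, and they satisfy $a_l/a_i\le2t^e$. Together these factors contribute at most $\exp(8t(r+1))\le2^{r+1}$.

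*Case 2: $h(l)<h$.* Each factor is at most $4\Lambda_{h(l)}/\Lambda_h$. If $h(l)=0$, it equals $a_i$. Otherwise the bound follows from $a_l/a_i\ge\Lambda_h/(2\Lambda_{h(l)})\ge2$.

*Case 3: $h(l)=h$.* Suppose there are $r'\ge1$ such positions. For an integer $s\ge1$, the distance from $s\sqrt2$ to the integers is at least $1/(4s)$. Hence the $r'+1$ numbers $\Lambda_ha_l$, including $\Lambda_ha_i<2$, are $1/(4r')$-separated. The $e$th nearest to $\Lambda_ha_i$ is at distance at least $e/(8r')$. These factors contribute at most $(16r')^{r'}/r'!\le44^{r'}$.

The three cases give

$$|K_{ij}|\le6\cdot88^r\,\frac{s_j}{s_i}\prod_{l\in\mathcal L}\frac{\Lambda_{h(l)}}{\Lambda_h}. \tag{3.8}$$

We now evaluate $s_j/s_i$. First, $P(u(j))=P(d)P(u(j+d))$. Next, let $l\in\mathcal L$ have height $g$. Passing from $l$ to $l+2^\nu$ subtracts $2^\nu$ from $u$ modulo $2^m$. This removes the factor $4t_g$ from $P$ if $g\ge1$, and it introduces the factors $4t_{g+1},\dots,4t_h$. The formula for $\Lambda_h$ yields

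$$\frac{\Lambda_g}{\Lambda_h}\cdot\frac{P(u(l))}{P(u(l+2^\nu))}\le4^{1-(h-g)}\,t_h .$$

Multiply these inequalities over $l\in\mathcal L$. If $h(j)<h$, then $j\in\mathcal L$, and its factor $4^{-(h-h(j))}$ outweighs the factor $2^{h-h(j)}$ in $s_j/s_i$. Thus (3.8) gives

$$|K_{ij}|\le6\cdot2^{-|h-h(j)|}P(d)\,(352t_h)^r .$$

If $d\ne0$, then $h(j)>h$ and $P(d)$ contains the factor $4t_{h(j)}$. If $d=0$, then $h(j)\le h$ and $r\ge1$. Since the $t_h$ are nonincreasing, in both cases

$$\frac{|K_{ij}|}{\min(\omega_i,\omega_j)}\le6\cdot2^{-|h-h(j)|}(4t)^{\#d}(352t)^r .$$

For a row sum, we sum over $(r,d)\ne(0,0)$. When $d\ne0$ we have $h(j)-h=\nu-\nu(d)$, so (3.6) bounds the sum by $O(t)$. For a column sum, fix $j$. The height $h$ then determines $d$, and the pair $(h,r)$ determines $i$. Since $(r,d)\ne(0,0)$, the sum over $r$ is $O(t)\,2^{-|h-h(j)|}$. Summing over $h$ gives $O(t)$. ∎

**Theorem 3.5.** Let $\tau$ be a profile, $\kappa\ge2$, $L\ge1$ and $m=m(c_0\tau)$. There is an admissible problem with $k=L(2^m-1)$ and exact eigenvalues in which $A$ is a Jacobi matrix, $b$ is the first coordinate vector, and the $\widehat v_i$ are coordinate vectors. After $2^mL$ steps, the relative error of unpreconditioned CG on this problem exceeds

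$$\tfrac12\exp\!\big(-(1+\tau(1)^2)\gamma L\big).$$

*Proof.* We first consider multiplication by $\lambda$ on $L^2(\mu)$, with the constant function as right-hand side. For $i\in\mathcal I$, the function $v_i=\psi_i(\lambda_i)\mathbf 1_{\{\lambda_i\}}$ is a unit eigenvector.

*Orthogonalization.* Let $\Pi$ be the coordinate projector onto $\mathcal I$. The Gram matrix of $\psi_0,\dots,\psi_J$ is

$$\Gamma=\Gamma^0+(\Pi+K)^T(\Pi+K),\qquad\Gamma^0_{ij}=\int\psi_i\psi_j\,d\mu_0 .$$

Lemma 3.3(iii) gives $|\Gamma^0_{ij}|\le8s_is_j(2t)^{|c(i)-c(j)|}$, and $\Gamma^0_{jj}=1+O(t)$ for $j\notin\mathcal I$. By (3.7), $\|\Gamma^0-(I-\Pi)\|_*=O(t)$. Lemma 3.4 then gives $\|\Gamma-I\|_*=O(t)$.

Let $\operatorname{up}(\cdot)$ keep the strict upper triangle and half the diagonal. The map $Y\mapsto\operatorname{up}(\Gamma-I-Y^TY)$ is a contraction of the ball $\|Y\|_*\le2\|\Gamma-I\|_*$. Its fixed point gives the Cholesky factorization $\Gamma=(I+Y)^T(I+Y)$. The orthonormal polynomials $p_j$ of $\mu$ therefore satisfy

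$$[\psi_0,\dots,\psi_J]=[p_0,\dots,p_J](I+Y),\qquad\|Y\|_*=O(t). \tag{3.9}$$

*Admissibility.* Take $\widehat v_j=p_j$ for $j\in\mathcal I$. By (3.9), the operator with columns $(\psi_j-p_j)/\omega_j$ has norm $O(t)$.

The function $\psi_j-v_j$ has coordinate $K_{ij}$ along $v_i$ and equals $\psi_j$ on $[1/\kappa,1]$. By (3.7), the matrix $(\Gamma^0_{ij}/(\omega_i\omega_j))_{i,j\in\mathcal I}$ has absolute row sums $O(t^2)$. With Lemma 3.4, this shows that the operator with columns $(\psi_j-v_j)/\omega_j$ also has norm $O(t)$. Hence

$$\big\|(\widehat V-Q_k)\operatorname{diag}(t_{h(j)})^{-1}\big\|=O(1).$$

Since $t_{h(j)}\le c_0\tau(\Lambda_{h(j)})\le c_0\tau(\lambda_j)$, condition (2.1) holds when $c_0$ is small enough.

*The CG error.* The residual polynomial at step $J$ is $p_J/p_J(0)$, so the squared relative error is

$$\frac{\int p_J^2\,\lambda^{-1}d\mu}{p_J(0)^2\int\lambda^{-1}d\mu}. \tag{3.10}$$

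We have $1/\chi=\sqrt\kappa\,\mathcal P$, where $\mathcal P(z)=(1-q^2)/((1+qz)(1+q/z))$ is the Poisson kernel at $-q$. Therefore

$$\int\lambda^{-1}d\mu\le\sqrt\kappa+\sum_iK_{i0}^2=\sqrt\kappa\,(1+O(t)).$$

By (3.9), $p_J=\psi_J+\sum_iy_i\psi_i$ with $\sum_i|y_i|=O(t)$. On the unit circle this gives $p_J\circ\chi=(f_J+f_J^{-1})/\sqrt2+O(t)$. Writing $\langle\cdot\rangle$ for the mean over that circle, we obtain

$$\kappa^{-1/2}\int p_J^2\,\lambda^{-1}d\mu_0=1+\langle f_J^{-2}\mathcal P\rangle+O(t).$$

Move the contour to $|z|=t$. The only pole crossed is $-q$, which contributes $f_J(-q)^{-2}\ge0$. On the new contour, $|f_J^{-2}\mathcal P|=O(t)$. So the numerator of (3.10) is at least $\sqrt\kappa\,(1-O(t))$.

Since $q>1/6$, we have $1/q-q\le4\gamma$. For every $i\le J$, (3.4) then gives

$$1\le|f_i(-q)|=q^{-c(i)}\prod_{l\in\mathcal I,\,l<i}\frac{1+a_l/q}{1+a_lq}\le e^{(1+16t^2)\gamma L}.$$

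By Lemma 3.3(i), $|p_J(0)|\le(\sqrt2+O(t))\,e^{(1+16t^2)\gamma L}$. As $16t^2\le\tau(1)^2$, the stated error bound follows with strict inequality.

*Discretization.* Replace $\mu_0$ by a Gauss–Chebyshev rule with more than $J$ nodes. This preserves inner products of polynomials of degree at most $J$, and hence preserves $p_0,\dots,p_J$ and (2.1). The integrals in (3.10) converge as the number of nodes grows, so the strict inequality holds for a sufficiently fine rule. Let $A$ be the Jacobi matrix of the resulting measure. ∎

**Corollary 3.6.** On this problem, for every $\theta>0$ and at every iteration, CG preconditioned by $\widehat H_\theta$ has an energy error at least as large as that of unpreconditioned CG.

*Proof.* The matrix $\widehat H_\theta$ is diagonal and $A$ is tridiagonal. The $\ell$th preconditioned iterate is therefore supported on the first $\ell$ coordinates. These coordinates span the Krylov space over which unpreconditioned CG minimizes the error. ∎

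Thus the exact-eigenpair inequality of [6] is reversed on this problem. With exact eigenvectors, about $L$ iterations would achieve what now takes at least $2^mL$.

### 3.2. Extension to All Methods

A general method could read off a tridiagonal matrix with three products. We prevent this by replacing each coordinate with a randomly rotated block.

*Proof of (3.1).* Let $L$ be the integer part in (3.1). We may assume $L\ge1$. Let $A_0$ be the matrix of Theorem 3.5, with coordinate vectors $\mathbf e_0,\mathbf e_1,\dots$, and let $J=2^mL$. The least relative error on $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{J-1})$ exceeds $\varepsilon$.

Let $U_1,U_2,\dots$ be independent Haar orthogonal matrices of order $N$. Put $O_0=I$, $O_j=U_jO_{j-1}$ and $\Omega=\operatorname{diag}(O_j)$. Fix a unit vector $w_0$, and set

$$w_j=O_jw_0,\qquad A=\Omega(A_0\otimes I_N)\Omega^T,\qquad b=\mathbf e_0\otimes w_0 .$$

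Supply $\widehat V\otimes I_N$, with each eigenvalue repeated $N$ times. These data do not depend on the $U_j$.

With $\Omega_{\mathcal I}=\operatorname{diag}(O_j)_{j\in\mathcal I}$, the columns of $\Omega(Q_k\otimes I_N)\Omega_{\mathcal I}^T$ are dominant eigenvectors of $A$. Moreover, $\widehat V\otimes I_N=\Omega(\widehat V\otimes I_N)\Omega_{\mathcal I}^T$, and $\Omega_{\mathcal I}$ commutes with the weights in (2.1). The problem is therefore admissible.

Consider a method that makes $J-1$ products, and fix its random choices. When it queries a vector with blocks $y_j$, reveal all the vectors $U_jy_{j-1}$ and $U_j^Ty_j$. These determine the product. After the $s$th query, also reveal $w_s=U_sw_{s-1}$. Let $\mathcal F_s$ be the information revealed so far.

Given $\mathcal F_s$, each $U_j$ is known on a subspace of dimension at most $d=2J$. Let $\Pi_j^s$ be the orthogonal projector onto that subspace. By invariance of Haar measure and induction on the queries, the $U_j$ remain conditionally independent. Each is a uniformly distributed isometry from the complement of its known subspace to the complement of the image.

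Let $\beta_s=\|\Pi^s_{s+1}w_s\|^2$, so that $\beta_0=0$. Given $\mathcal F_s$, the vector $w_{s+1}$ is the sum of two terms. One is known and has squared norm $\beta_s$. The other is uniform on a centred sphere of radius at most one in a space of dimension at least $N-d$. The projector $\Pi^{s+1}_{s+2}$ depends only on $\mathcal F_s$ and $U_{s+2}$, so it is conditionally independent of $w_{s+1}$. Hence

$$\mathbb E\beta_{s+1}\le\mathbb E\beta_s+\frac d{N-d},$$

and $\mathbb E\beta_{J-1}\to0$ as $N\to\infty$.

Let $x$, with blocks $x_j$, be the output, and put $\xi_j=w_j^Tx_j$. For $j\ge J$ we have $w_j=U_j\cdots U_{J+1}w_J$, where the matrices are conditionally independent of $w_J$. The same decomposition gives

$$\mathbb E\big[\xi_j^2\mid\mathcal F_{J-1}\big]\le\|x\|^2\Big(\beta_{J-1}+\frac1{N-d}\Big). \tag{3.11}$$

Suppose that $x$ has relative error at most $\varepsilon$. Then $\|x\|\le2\sqrt\kappa\,\|x^*\|_A$, a bound independent of $N$. The vectors $\mathbf e_j\otimes w_j$ span an invariant subspace that contains $b$ and on which $A$ acts as $A_0$. Thus $\xi$ has relative error at most $\varepsilon$ for the original problem. This forces $\max_{j\ge J}|\xi_j|$ to exceed a positive constant independent of $N$.

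By (3.11) and Markov's inequality, the probability of success tends to zero as $N\to\infty$, uniformly over the method and its random choices. For large $N$, some admissible problem therefore has success probability below $1/2$. ∎

### 3.3. A Cycle of Cluster Points

We now assume $\tau(1)\le\eta^2$, with $\eta$ sufficiently small, and let $m=m(\tau/\eta)$. In this subsection, $\sigma_j$ denotes $\eta^2$ times the ladder of $\tau/\eta$, and $t_j$ is redefined accordingly:

$$\sigma_0=\eta^2,\qquad t_j=\tau_*(\sigma_j),\qquad\sigma_{j+1}=\eta\sigma_j/t_j,\qquad t_m=0 .$$

For the analysis, choose orthonormal coordinates in which $\widehat V$ consists of the first $k$ coordinate vectors. Put $d_i=\widehat\lambda_i$ for $i\le k$. For $i>k$, put $d_i=0$ and $\tau_i=\tau(1)$. Let $D=\operatorname{diag}(d_i)$ and $T=\operatorname{diag}(\tau_i)$. By the definition of $\tau_*$, for all $i$ and $0\le j\le m$,

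$$\tau_i\le t_j\quad\text{or}\quad d_i\tau_i^2\le\sigma_j. \tag{3.12}$$

Let $W_j=\operatorname{diag}(\min(\tau_i,t_j))$, and for $j<m$ define

$$N_j=\sigma_jW_j^{-2},\qquad\mathcal A_j=A+N_j,\qquad B_j=(D+N_j)^{-1}.$$

The diagonal matrices here are scalar on the complement of $\widehat V$, so each can be applied in $O(nk)$ operations. In fact, $B_j$ is a multiple of an sLMP with shifted eigenvalues and cluster point $\theta_j=\sigma_j/t_j^2$.

Set $C_m=0$. For $j<m$, define $C_jy$ by the three steps

$$x\leftarrow C_{j+1}y,\qquad x\leftarrow x+B_j(y-\mathcal A_jx),\qquad x\leftarrow x+C_{j+1}(y-\mathcal A_jx). \tag{3.13}$$

Then $C_{m-1}=B_{m-1}$ needs no products with $A$, and by induction $C_j$ needs $2^{m-j}-2$.

**Lemma 3.7.** For $j<m$, there is a decomposition $\mathcal A_j=XB_j^{-1}X^T+G$ with

$$X=I+FW_j,\qquad\|F\|\le2,\qquad0\preceq G\preceq(4\sigma_j+1)I .$$

*Proof.* Let $E$ have columns $((\lambda_i/\widehat\lambda_i)^{1/2}v_i-\widehat v_i)/\tau_i$ for $i\le k$, and zero columns otherwise. By (2.1), $\|E\|\le2$, and

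$$A=(I+ET)D(I+ET)^T+A_C,\qquad0\preceq A_C\preceq I .$$

Expansion verifies the decomposition with

$$F=ETDB_jW_j^{-1},\qquad G=E\,(T^2DN_jB_j)\,E^T+A_C .$$

Either alternative in (3.12) implies that the $i$th diagonal entry of $TDB_jW_j^{-1}$ is at most $1$, and that the $i$th diagonal entry of $T^2DN_jB_j$ is at most $\sigma_j$. ∎

The next lemma shows that the cycle inverts $A$ plus a shift that is known to small relative error. This error does not accumulate from one level to the next.

**Lemma 3.8.** For $j<m$, the matrix $C_j$ is SPD and $\pm(C_j^{-1}-\mathcal A_j)\preceq O(\eta)N_j$.

*Proof.* We use downward induction on $j$. We drop the index $j$ and mark level $j+1$ by a prime. If $j+1<m$, we assume only that $C'$ is SPD and $\pm(C'^{-1}-\mathcal A')\preceq N'/2$. The constants below are then independent of the level, and the induction closes for small $\eta$.

Let $R=\mathcal A^{-1}$ and $R_0=X^{-T}BX^{-1}$, with $X$ from Lemma 3.7. Since $\|W\|\le t\le\eta^2$ and $\sigma\ge\eta^2$,

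$$\|R_0\|=O(t^2/\sigma),\qquad t^2\|G\|=O(\eta^2\sigma),\qquad R\succeq R_0/2. \tag{3.14}$$

Put $S=I-C'\mathcal A$ and $Z=\mathcal AS$. If $j+1<m$, then $N\preceq\eta N'$, so $C'^{-1}-\mathcal A$ lies between $N'/4$ and $2N'$. Let $Y$ be its inverse. If $j+1=m$, let $Y=0$ and note that $W'=0$. In both cases,

$$Z^{-1}=R+Y,\qquad S=I-YZ,\qquad\frac{W'^2}{2\sigma'}\preceq Y\preceq\frac{4W'^2}{\sigma'}. \tag{3.15}$$

We claim that

$$\|WZW\|=O(\sigma'),\qquad\|SW\|=O(t). \tag{3.16}$$

Take any vector $r$ and put $s=X^{-1}r$. Then $Wr=(I+WF)Ws$, so $\|Wr-Ws\|\le\|Wr\|/2$. On coordinates with $\tau_i\le t'$, the matrices $W$ and $W'$ agree. On the other coordinates, (3.12) at level $j+1$ gives $W_{ii}^2\le(\sigma'+\sigma)B_{ii}\le2\sigma'B_{ii}$. Splitting $Wr$ into these two groups yields

$$\|Wr\|\le\|W'r\|+(2\sigma'\,r^TR_0r)^{1/2}+\tfrac12\|Wr\| .$$

By (3.14) and (3.15), it follows that $W^2\preceq O(\sigma')Z^{-1}$, which is the first claim. Since $W'\preceq W$ are diagonal, (3.15) also gives $\|YW^{-1}\|\le4t/\sigma'$. The second claim follows from $SW=W-(YW^{-1})(WZW)$.

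By (3.13), $I-C\mathcal A=S(I-B\mathcal A)S$. Hence

$$\Phi:=\mathcal A-\mathcal AC\mathcal A=Z(R-B)Z,$$

which is symmetric. Using $B=X^TR_0X$ and $R_0-R=R_0GR$, we have

$$B-R=WF^TR_0+R_0FW+WF^TR_0FW+R_0GR .$$

Also $RZ=S$ and $R_0Z=(I+R_0G)S$, so $\|R_0ZW\|=O(t)$. Estimating the four terms by (3.14) and (3.16) gives

$$\|W\Phi W\|=O\Big(\sigma't+\frac{\sigma'^2t^2}{\sigma}+t^2\|G\|\Big)=O(\eta\sigma),$$

because $\sigma't=\eta\sigma$. Thus $\pm\Phi\preceq\beta N$ with $\beta=O(\eta)$.

It follows that $\mathcal A-\Phi\succeq(1-\beta)N$, so $C=R(\mathcal A-\Phi)R$ is SPD. Finally,

$$C^{-1}-\mathcal A=\Phi+\Phi(\mathcal A-\Phi)^{-1}\Phi ,$$

which lies between $\pm\beta(1-\beta)^{-1}N$. ∎

*Proof of (3.2).* Let $D_1=\operatorname{diag}(\widehat\lambda_1,\dots,\widehat\lambda_k,1,\dots,1)$, and define

$$Z=A-AC_0A,\qquad H=D_1^{-1}+W_0^2/\eta^2 .$$

The method applies $\ell$ steps of CG, preconditioned by $H$, to the system $Zy=b-AC_0b$, whose solution is $x^*$. It returns $x=y+C_0(b-Ay)$. A product with $Z$ costs $2^m$ products with $A$, so the total cost is at most $2^m(\ell+2)$.

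If $m\ge1$, then $Z^{-1}=A^{-1}+(C_0^{-1}-A)^{-1}$. By Lemma 3.8, this lies between $1\pm O(\eta)$ times $A^{-1}+W_0^2/\eta^2$. The same conclusion is trivial if $m=0$.

The largest principal angle between the ranges of $Q_k$ and $\widehat V$ has sine at most $\tau(1)$. The same holds for their complements. Using principal vectors, we can therefore complete $Q_k$ to an orthogonal matrix $U$ whose last $n-k$ columns are within $\sqrt2\,\tau(1)$ of those of $I$ in spectral norm. Then $\|(U-I)T^{-1}\|\le\sqrt3$. Since $U-I=-(U-I)^TU$, we also have $\|T^{-1}(U-I)\|\le\sqrt3$.

By (3.12) and $\tau(1)\le\eta^2$, we have $T^2\preceq\eta^2H$. Hence $\|H^{-1/2}(U-I)D_1^{-1/2}\|\le\sqrt3\,\eta$. The matrix $H^{-1/2}[D_1^{-1/2},\,W_0/\eta]$ has orthonormal rows, so

$$(1-\sqrt3\,\eta)^2H\preceq UD_1^{-1}U^T+W_0^2/\eta^2\preceq(1+\sqrt3\,\eta)^2H .$$

Comparing eigenvalues shows that $A^{-1}$ lies between $1-O(\eta)$ and $(1+O(\eta))\kappa$ times $UD_1^{-1}U^T$. The ratio of the extreme eigenvalues of $HZ$ is therefore at most $(1+O(\eta))\kappa$.

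The product $\kappa\gamma=2\kappa\operatorname{artanh}(\kappa^{-1/2})$ increases with $\kappa$ for $\kappa\ge2$. So $\ell=\lceil(1+C\eta)\gamma^{-1}\log(2/\varepsilon)\rceil$ steps give $\|x^*-y\|_Z\le\varepsilon\|x^*\|_Z$.

Finally, $x^*-x=(I-C_0A)(x^*-y)$, and $0\preceq C_0\preceq A^{-1}$ implies

$$(I-C_0A)^TA(I-C_0A)\preceq Z\preceq A .$$

Hence $\|x^*-x\|_A\le\varepsilon\|x^*\|_A$. ∎

The cluster points $\theta_j$ of this method are given by the same formula as the eigenvalue levels $\Lambda_{j+1}$ of the hard problem, applied to $\tau/\eta$ in place of $c_0\tau$.

## 4. Examples

### 4.1. Power-Law Profiles

Consider $\tau(\lambda)=\tau_0\lambda^{-\alpha}$ on $[1,\rho]$, and write $\rho=\tau_0^{-p}$. If $\alpha\ge1/2$, the depth is zero. For $0\le\alpha<1/2$, define

$$p_1=\frac2{1-2\alpha},\qquad p_{h+1}=\frac{(1-\alpha)p_h+1}{1-2\alpha}.$$

**Corollary 4.1.** (i) Fix $0\le\alpha<1/2$ and $p>0$ different from every $p_h$. Then, as $\tau_0\to0$ and $\varepsilon\to0$, uniformly in $\kappa\ge2$,

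$$\frac{\mathcal N(\tau,\kappa,\varepsilon)}{\gamma^{-1}\log(1/\varepsilon)}\longrightarrow2^{|\{h\,:\,p_h<p\}|}.$$

(ii) Fix $0<\alpha<1/2$ and $\tau_0\le\eta_0^2$. For $\rho\ge2$, $\kappa\ge2$ and $\varepsilon\le1/100$,

$$\mathcal N(\tau,\kappa,\varepsilon)=\Theta\big((\log\rho)^{\beta}\sqrt\kappa\,\log(1/\varepsilon)\big),\qquad\beta=\frac{\log2}{\log\frac{1-\alpha}{1-2\alpha}},$$

with constants depending only on $\alpha$ and $\tau_0$.

*Proof.* The function $\lambda\tau(\lambda)^2$ is continuous and increasing. Let $\Lambda_h$ solve $\tau_0^2\Lambda_h^{1-2\alpha}=\sigma_{h-1}$. The ladder of $\tau$ continues exactly when $\Lambda_h<\rho$, and then $\sigma_h=\tau_0\Lambda_h^{1-\alpha}$. Taking logarithms gives $\Lambda_h=\tau_0^{-p_h}$, so $m(\tau)=|\{h:p_h<p\}|$.

Multiplying $\tau$ by a constant, with $\rho$ unchanged, changes $p$ by $o(1)$ as $\tau_0\to0$. For fixed $\eta$, the two depths in Theorem 3.2 thus eventually equal $m(\tau)$. Since $\eta$ is arbitrary, (i) follows.

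For $\alpha>0$, the recurrence has the solution

$$1+\alpha p_h=\frac1{1-2\alpha}\Big(\frac{1-\alpha}{1-2\alpha}\Big)^{h-1}.$$

Both $2^{m(c_0\tau)}$ and $2^{m(\tau/\eta_0)}$ are therefore of order $(\log\rho)^\beta$. The integer part in (3.1) is at least one, and $\gamma^{-1}=\Theta(\sqrt\kappa)$. This proves (ii). ∎

The limiting cost doubles at each threshold $p_h$ and is constant between thresholds. Some values are listed below.

| $\alpha$ | $p_1,\ p_2,\ p_3,\ p_4$ | $\beta$ |
|---|---|---|
| $0$ | $2,\ 3,\ 4,\ 5$ | not applicable |
| $1/4$ | $4,\ 8,\ 14,\ 23$ | $\approx1.71$ |
| $1/3$ | $6,\ 15,\ 33,\ 69$ | $1$ |
| $2/5$ | $10,\ 35,\ 110,\ 335$ | $\approx0.63$ |

### 4.2. A Single Cluster Point

We finally compare the optimal cost with that of sLMP built from all $k$ pairs with one cluster point. The argument uses the observation in [8] that mixing within the dominant subspace preserves the determinant of the preconditioned block.

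**Proposition 4.2.** Let $\tau$ be a profile, $\lambda\in(1,\rho]$ and $\ell\ge1$. There is an admissible problem, with exact eigenvalues and $\operatorname{range}\widehat V=\operatorname{range}Q_k$, on which $\ell$ steps of CG preconditioned by $\widehat H_\theta$ leave, for every $\theta>0$, a relative error of at least

$$\exp\Big(-\frac{2\ell\lambda}{(\lambda-1)^2\sin^2\tau(\lambda)}\Big).$$

*Proof.* Take the dominant block $D=\operatorname{diag}(\lambda,1)$. As approximate eigenvectors, take the columns of a rotation $R$ through an angle $\varphi\in[0,\tau(\lambda)]$. These data satisfy (2.1). The preconditioned block is $\theta M$, where $M=RD^{-1}R^TD$ and

$$\det M=1,\qquad\operatorname{tr}M=2+\frac{(\lambda-1)^2}{\lambda}\sin^2\varphi .$$

As $\varphi$ varies, the eigenvalues of $M$ fill an interval $[1/\mu,\mu]$ with $\mu-1\ge(\lambda-1)^2\sin^2\tau(\lambda)/\lambda$.

Form a direct sum of such blocks whose eigenvalues include the $\ell+1$ Chebyshev extreme points of this interval. For a fixed step, the polynomial minimax bound on the spectrum is attained by CG for some right-hand side [12]. Hence some $b$ gives relative error at least

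$$\Big(\frac{\mu-1}{\mu+1}\Big)^\ell\ge e^{-2\ell/(\mu-1)}.$$

Append any complement block with spectrum in $[1/\kappa,1]$, and extend $b$ by zeros. The iteration stays in the dominant subspace, where $\theta$ only rescales the preconditioner. The iterates therefore do not depend on $\theta$. ∎

For the profiles of Corollary 4.1(ii), even the best cluster point for the given problem can need $\Omega(\rho^{1-2\alpha}\log(1/\varepsilon))$ iterations. For fixed $\kappa$, the cycle (3.13) needs only $O((\log\rho)^\beta\log(1/\varepsilon))$ products. The experiments in [8] suggest that preserving the dominant subspace is the main requirement for good behaviour. Proposition 4.2 shows that this alone does not guarantee fast convergence.

## 5. Conclusion

For small, nonincreasing error profiles, the worst-case cost of solving an SPD system from approximate dominant eigenpairs is governed by the depth of the profile. Up to a constant rescaling of the errors, the exact-eigenpair rate is attainable precisely when $\tau(\lambda)\le\lambda^{-1/2}$, with the complement spectrum scaled into $[1/\kappa,1]$. Each further unit of depth doubles the cost. No choice of cluster point and no other method can avoid this loss. A single cluster point can lose much more, whereas a cycle of cluster points attains the bound.

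The constants $c_0$ and $\eta_0$ are small and have not been optimized, and we report no numerical experiments. Rounding errors within the cycle have not been analysed. It also remains open to determine the optimal cost for nonmonotone profiles, for spectra with prescribed gaps, and for a fixed number of eigenpairs.

## References

[1] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods. I*, Numer. Math., 56 (1989).

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[3] E. Carson and I. Daužickaitė, *Single-pass Nyström approximation in mixed precision*, arXiv:2205.13355.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

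[6] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban, *An efficient scaled spectral preconditioner for sequences of symmetric positive definite linear systems*, arXiv:2410.02204, 2024.

[7] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban, *Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems*, arXiv:2610.28808, 2026.

[8] H. Elzayyadi and J. M. Tabeart, *The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner*, arXiv:2609.27652, 2026.

[9] Z. Frangella, J. A. Tropp, and M. Udell, *Randomized Nyström preconditioning*, SIAM J. Matrix Anal. Appl., 44 (2023).

[10] L. Giraud and S. Gratton, *On the sensitivity of some spectral preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006).

[11] S. Gratton, A. Sartenaer, and J. Tshimanga, *On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides*, SIAM J. Optim., 21 (2011).

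[12] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979).

[13] K. Kahl and H. Rittich, *The deflated conjugate gradient method: convergence, perturbation and accuracy*, arXiv:1209.1963.

[14] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-step-little-step: efficient gradient methods for objectives with multiple scales*, in Proc. COLT, 2022.

[15] R. S. Leite, N. C. Saldanha, and C. Tomei, *An atlas for tridiagonal isospectral manifolds*, arXiv:math/0608558.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] F. Peherstorfer and P. Yuditskii, *Asymptotics of orthonormal polynomials in the presence of a denumerable set of mass points*, Proc. Amer. Math. Soc., 129 (2001).

[18] D. S. Scott, *How to make the Lanczos algorithm converge slowly*, Math. Comp., 33 (1979).
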